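# Exact Bayes risk of tensor completion and extrapolation under correlated priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors that correlate the slices of a low-rank tensor are used to fill in missing entries and to predict slices that were never observed. This paper determines what such priors achieve. For the Bayesian PARAFAC model of order $d$, side $n$ and rank $R$, observed at $O(nR)$ entries, the mutual information is given by a variational formula that involves one vector smoothing problem per mode. The formula holds for arbitrary covariances of bounded norm, a class of dependent non-Gaussian priors, nonuniform sampling, and Gaussian, Poisson or binary data, at every rank $1\ll R\ll n^{d-1}$. Away from phase transitions, its minimizer gives the Bayes risk entry by entry. In the Gaussian case this includes the entries of missing slices. For $d\ge3$, correlations can lower the small-noise sampling threshold by a factor equal to the largest covariance eigenvalue, and by no more. When $R\gg n$, the optimal imputation error is attainable without knowing the covariances.

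## I. Introduction

Multi-way arrays in imaging, genomics and recommender systems are rarely complete. Low rank ties missing entries to observed ones, but it says nothing about a slice in which nothing was observed. Bazerque, Mateos and Giannakis [1] addressed this by placing Gaussian priors with general covariance matrices on the columns of the PARAFAC factors. Their experiments show that such priors make it possible to predict whole slices. They leave a quantitative question open: given the covariances, the sampling pattern and the noise, how small can the error be?

Existing guarantees bound the sample size needed for recovery [2], [3], or give convergence rates for Gaussian-process factors [4]. Exact errors are known for spiked models, in which every entry is observed in strong noise. Those results cover fixed rank [5], [6], including structured priors [7], [8], and matrices with i.i.d. factors of rank $o(\sqrt{\log n})$ [9]. A comparable logarithmic range for tensors is conjectured in [10]. For completion at large rank, formulas have been derived with the nonrigorous replica method for i.i.d. factor entries [11], [12]. The underlying cavity arguments remove one independent row of a factor, which a general covariance does not allow.

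This paper answers the question through two results. The first is that the posterior law of a missing entry is asymptotically Gaussian, whatever the dependence among rows. The second is a variational formula that reduces the tensor problem to $d$ vector smoothing problems, coupled through their noise levels.

The first result combines the sign ambiguity of PARAFAC with transportation inequalities [13], [14]. It also uses weak side observations as in [15], and the two-copy argument for Gaussian projections [16]. The second builds on adaptive interpolation [17] along order-preserving paths [18]. The path used here is defined by secant slopes and a least fixed point, so that both bounds follow from one identity.

Section II sets up the model. Section III gives the information formula, and Section IV treats imputation, extrapolation and unknown covariances. Section V covers count data, Section VI works out two examples, and Section VII concludes. Proofs are in the Appendix.

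An entry is indexed by $\omega=(i_1,\dots,i_d)\in[n]^d$, and a *site* is a pair $(k,i)\in[d]\times[n]$. For a vector $q$ indexed by sites, $q_\omega:=\prod_kq_{k,i_k}$. Inequalities between vectors, and addition of a scalar to a vector, are entrywise. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The quadratic Wasserstein distance is $\mathcal W$, and $\operatorname{mmse}(x|\mathcal D):=\mathbb E\operatorname{Var}(x|\mathcal D)$.

## II. Preliminaries

### A. Bayesian PARAFAC model

For matrices $A_1,\dots,A_d$ with $R$ columns, define
$$[\![A_1,\dots,A_d]\!]_\omega:=R^{-1/2}\sum_{r=1}^R\prod_{k=1}^dA_k(i_k,r).$$
Fix $d\ge2$ and let $X=[\![U_1,\dots,U_d]\!]$. The $n\times R$ factors $U_k$ are independent, and the columns of $U_k$ are i.i.d. copies of a random vector $u_k$. Put $v_{k,i}:=\mathbb E\,u_k(i)^2$.

The data $\mathcal D$ consist of $m$ pairs $(\omega_a,Y_a)$. The locations $\omega_a$ are i.i.d. with law $w$, independently of the factors. Given the locations and $X$, the outputs are independent, with positive densities $p(\cdot|X_{\omega_a})$ relative to a fixed measure on $\mathbb R$. The channel $p$ is fixed, while the priors and $w$ may vary with $n$. The following are assumed for some constant $\kappa$.

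- **(A1)** Each $u_k$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, and has the same law as $-u_k$.
- **(A2)** $w_\omega\le\kappa n^{-d}$ for all $\omega$, and $m\le\kappa nR$.
- **(A3)** For all $x,x',y$,
$$\mathrm{KL}\big(p(\cdot|x)\,\|\,p(\cdot|x')\big)\le\kappa(x-x')^2,\qquad \Big|\log\frac{p(y|x)}{p(y|0)}\Big|\le\kappa(1+x^2+y^2),\qquad \mathbb E[Y^4|x]\le\kappa(1+x^4).$$
- **(A4)** $R\to\infty$ and $R=o(n^{d-1})$.

Assumption (A1) includes the priors $u_k\sim\mathcal N(0,K_k)$ of [1] for every $K_k$ with $\|K_k\|\le\kappa^2$. Assumption (A2) allows whole slices to be missing. It also covers unequal sides of comparable length, by padding with unobserved rows. The upper limit in (A4) says that the model has far fewer parameters than entries.

### B. Two auxiliary problems

The first problem is to smooth one column of each factor. Given $h\ge0$, observe $z_k(i)=h_{k,i}u_k(i)+\sqrt{h_{k,i}}\,W_{k,i}$ with independent standard Gaussian noise, and set
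$$\psi(h):=\sum_kI(u_k;z_k),\qquad q_{k,i}(h):=\mathbb E\big(\mathbb E[u_k(i)|z_k]\big)^2 .$$
The smoothing error at a site is therefore $v_{k,i}-q_{k,i}(h)$.

The second problem is scalar, and is familiar from generalized linear models [19]. Let $B$ be a Brownian motion and let $Y\sim p(\cdot|B_{v_\omega})$. For $0\le\rho\le v_\omega$ and $0\le q\le v$, set
$$e_\omega(\rho):=I(B_{v_\omega};Y\,|\,B_\rho),\qquad \mathcal E(q):=\sum_\omega w_\omega e_\omega(q_\omega).$$
For additive Gaussian noise of variance $\sigma^2$, one has $e_\omega(\rho)=\frac12\log\big(1+(v_\omega-\rho)/\sigma^2\big)$.

**Lemma 1.** *Each $e_\omega$ is nonincreasing, concave and $\kappa$-Lipschitz. The mutual information across $p$ is a $\mathcal W$-continuous function of the input law, and is at most $\kappa$ times its second moment.*

## III. Information in the sampled entries

Define
$$G(h):=\psi(h)-\tfrac12\,h\cdot\big(v-q(h)\big)+\frac mR\,\mathcal E\big(q(h)\big).\tag{1}$$

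**Theorem 1.** *Under (A1)–(A4), uniformly over the priors and the sampling law,*
$$I(X;\mathcal D)=R\inf_{h\ge0}G(h)+o(nR).$$

The proof compares the samples with direct observations of the factors. Let $\mathcal D(t,h)$ consist of the first $t$ samples and the *side observations*
$$Z_k(i,r)=h_{k,i}U_k(i,r)+\sqrt{h_{k,i}}\,W_k(i,r).$$
Write $U=(U_1,\dots,U_d)$, and put
$$\mathcal I(t,h):=I\big(U;\mathcal D(t,h)\big),\qquad q_{k,i}(t,h):=\mathbb E\big(\mathbb E[U_k(i,1)|\mathcal D(t,h)]\big)^2 .$$
The vector $q(t,h)$ is nondecreasing in $h$. At $t=0$ one has $q(0,h)=q(h)$ and $\mathcal I(0,h)=R\psi(h)$.

Introduce the scales
$$L:=\lceil R^{1/(d-1)}\rceil,\qquad \tau:=\max\{(L/n)^{1/d},\,1/R\},\qquad \delta:=1/\log(1/\tau).$$
By (A4), both $\tau$ and $\delta$ tend to zero. A pair $(t,h)$, with $t\le m$ and $h$ bounded by a fixed constant, is called *regular* if
$$h\ge\delta\quad\text{and}\quad\|q(t,h+\delta)-q(t,h-\delta)\|_1\le n\sqrt\delta .\tag{2}$$

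**Proposition 1.** *Let $(t,h)$ be regular and $q=q(t,h)$. There are random variables $b_\omega\sim\mathcal N(0,q_\omega)$ such that, uniformly over regular pairs,*
$$n^{-d}\sum_\omega\mathbb E\,\mathcal W^2\Big(\operatorname{Law}\big(X_\omega\,|\,\mathcal D(t,h)\big),\ \mathcal N(b_\omega,\,v_\omega-q_\omega)\Big)\to0 .$$

Together with Lemma 1 and (A2), this gives the information in one more sample:
$$\mathcal I(t+1,h)-\mathcal I(t,h)=\mathcal E\big(q(t,h)\big)+o(1)\quad\text{at regular pairs.}\tag{3}$$
Theorem 1 follows by trading the samples for side observations, one at a time.

## IV. Imputation and extrapolation

### A. Gaussian priors and kriging

Let $u_k\sim\mathcal N(0,K_k)$ and $\phi(x):=-\frac12[\log(1-x)+x]$. Set
$$P_k(h):=I-\big(I+K_k^{1/2}\operatorname{diag}(h_k)K_k^{1/2}\big)^{-1}.$$
In terms of $P_k=P_k(h)$, the functional (1) becomes
$$G=\sum_k\operatorname{Tr}\phi(P_k)+\frac mR\,\mathcal E(q),\qquad q_{k,i}=\big[K_k^{1/2}P_kK_k^{1/2}\big]_{ii}.\tag{4}$$
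For Gaussian noise, Appendix VI shows that the minimum of (4) over all matrices $0\preceq P_k\prec I$ is attained at some $P(h)$ with
$$h_{k,i}=\frac mR\sum_{\omega:\,i_k=i}w_\omega\,\frac{\prod_{l\ne k}q_{l,i_l}}{\sigma^2+v_\omega-q_\omega}.\tag{5}$$
Each mode thus solves a kriging problem whose noise levels are set by the other modes. A missing slice has $h_{k,i}=0$, yet $q_{k,i}$ can be positive through $K_k$.

### B. Bayes risk

Let $m=\lfloor\alpha nR\rfloor$. Call $\alpha>0$ *noncritical* if the limit $g(\alpha'):=\lim n^{-1}\inf G$ exists for sampling ratios $\alpha'$ near $\alpha$ and is differentiable at $\alpha$. Every sequence of models has a subsequence along which $g$ exists everywhere, because $\inf G$ is concave and uniformly Lipschitz in $m/R$. Along it, all but countably many $\alpha$ are noncritical.

Let $\eta(x):=\mathbb E[Y|x]$, which equals $x$ for additive Gaussian noise.

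**Theorem 2.** *Let $\alpha$ be noncritical. Let $h^*$ satisfy $G(h^*)\le\inf G+o(n)$, and put $q^*=q(h^*)$.*

*a) (Imputation.) Under (A1)–(A4),*
$$\sum_\omega w_\omega\Big|\operatorname{mmse}\big(\eta(X_\omega)|\mathcal D\big)-\operatorname{mmse}\big(\eta(B_{v_\omega})|B_{q^*_\omega}\big)\Big|\to0 .$$

*b) (Extrapolation.) Suppose also that the priors and the noise are Gaussian, and that $w$ is supported on $O_1\times\dots\times O_d$. Assume that $w_\omega\ge n^{-d}/\kappa$ on this set, and that $K_k(O_k,O_k)\succeq I/\kappa$. Then*
$$n^{-d}\sum_{\omega\in[n]^d}\Big|\operatorname{mmse}(X_\omega|\mathcal D)-\Big(\prod_kK_k(i_k,i_k)-\prod_kq^*_{k,i_k}\Big)\Big|\to0 .$$

The sum in b) includes every slice outside the sets $O_k$. Neither statement involves side observations.

### C. Covariance estimation

In [1], the covariances are postulated or estimated from training tensors. For imputation at high rank, the incomplete tensor itself suffices. The proof is a mixture argument of the kind used in [20].

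**Corollary 1.** *Let $R/n\to\infty$. There is a predictor, independent of the covariances, that attains the $w$-averaged risk in Theorem 2a) up to $o(1)$. It does so for every sequence of Gaussian priors with $I/\kappa\preceq K_k\preceq\kappa I$ for which $\alpha$ is noncritical.*

**Remark 1.** This regime is compatible with (A4) only for $d\ge3$. The corollary does not cover missing slices, whose correlations cannot in general be learned from the data.

## V. Inference for Poisson and binary data

Let $Y$ be Poisson with mean $\Lambda(x)$, where $\Lambda$ is Lipschitz and bounded below by a positive constant. Then
$$\mathrm{KL}\big(p(\cdot|x)\|p(\cdot|x')\big)\le\frac{(\Lambda(x)-\Lambda(x'))^2}{\Lambda(x')},\qquad \log\frac{p(y|x)}{p(y|0)}=y\log\frac{\Lambda(x)}{\Lambda(0)}-\Lambda(x)+\Lambda(0).$$
Moreover $\mathbb E[Y^4|x]=O(1+\Lambda(x)^4)$, so (A3) holds. Theorem 2a) therefore gives the optimal error in estimating the intensities $\Lambda(X_\omega)$. The same applies to logistic binary data, for which the divergence is at most $(x-x')^2/8$.

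**Remark 2.** Positivity is enforced here by the link $\Lambda$. The Poisson model of [1] uses nonnegative factors instead, and these do not satisfy (A1).

## VI. Examples

### A. Stationary priors

**Corollary 2.** *Let $w$ be uniform, and let the priors be Gaussian with circulant $K_k$ having eigenvalues $\lambda_{k,j}$. In Theorem 1, $h$ may be restricted to one scalar $h_k$ per mode. Then (4) holds with*
$$\operatorname{Tr}\phi(P_k)=\sum_j\phi\Big(\frac{h_k\lambda_{k,j}}{1+h_k\lambda_{k,j}}\Big),\qquad q_{k,i}=\frac1n\sum_j\frac{h_k\lambda_{k,j}^2}{1+h_k\lambda_{k,j}} .$$

At noncritical $\alpha$, the explained variance of the tensor is thus the product of those of $d$ Wiener filters. It is found by minimizing over $d$ scalars.

### B. How many samples a prior can save

**Corollary 3.** *Let $d\ge3$ and let $w$ be uniform. Let the priors and the noise be Gaussian, where each $K_k$ has unit diagonal and $\|K_k\|\le\lambda$.*

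*a) If $\alpha<d(1+\sigma^2)/\lambda$, the average Bayes risk tends to $1$, which is the risk of the zero estimate.*

*b) If each $K_k/\lambda$ is an orthogonal projector and $\alpha>d/\lambda$, the limit superior of the average Bayes risk is $O(\sigma^2)$ as $\sigma\to0$.*

Part b) includes bandlimited priors. For them, the small-noise risk falls from $1$ to $0$ at $dnR/\lambda$ samples. By a), no prior with the same $\lambda$ predicts anything from fewer.

## VII. Concluding summary

Bayesian PARAFAC completion reduces to one vector smoothing problem per mode, for dependent priors and at all ranks $1\ll R\ll n^{d-1}$. The reduction determines the optimal imputation error and, in the Gaussian model, the optimal error on missing slices. These results are information-theoretic, and no efficient algorithm attaining them is claimed. Exactly noiseless data, nonnegative factors and covariances of unbounded norm are not covered.

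## Appendix

### I. Tools and proof of Lemma 1

Constants $C$ depend only on $d$, $\kappa$ and the channel. Gaussian concentration, symmetrization, contraction and the bounded-differences inequality are used in their standard forms [21]. The following facts are also needed.

- **(F1)** The information carried by observations $h_ix_i+\sqrt{h_i}W_i$ of a random vector $x$, given any other data, is concave in $h$. Its $i$th partial derivative is half the resulting mmse of $x_i$ [22], [23].
- **(F2)** Every law $\mu$ on a Euclidean space satisfies $\mathcal W^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$ [13].
- **(F3)** A law $\mu$ and a product law $\pi$ on $t$ coordinates can be coupled with expected Hamming distance at most $\sqrt{t\,\mathrm{KL}(\mu\|\pi)/2}$ [14].
- **(F4)** An order-preserving map $T$ from a closed box to itself has a least fixed point, equal to $\inf\{q:T(q)\le q\}$ [24]. This point is therefore nondecreasing in $T$.
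- **(F5)** Laws on $\mathbb R$ with fourth moment at most $M$ form a $\mathcal W$-compact set.

Fact (F5) is applied to random laws with bounded expected fourth moments. If their characteristic functions are close in mean at each argument, then truncation and (F5) give closeness in $\mathbb E\mathcal W^2$. This in turn gives closeness in mean of any continuous functional bounded by $C(1+\text{second moment})$.

By (A1), the entries of $U$ and $X$ have bounded moments of all orders. A tilde denotes entrywise rounding to $\delta\mathbb Z$. A rounded variable with bounded second moment has entropy at most $C\log(1/\delta)$.

*Proof of Lemma 1.* Take $\rho\le\rho'\le v_\omega-s$. Write $B_{v_\omega}$ as a sum of four independent Gaussians, the first three being $N_1,N_2,N_3$ with variances $\rho$, $\rho'-\rho$ and $s$. Then
$$0\le e_\omega(\rho)-e_\omega(\rho+s)=I(N_3;Y|N_1)\le I(N_3;Y|N_1,N_2)=e_\omega(\rho')-e_\omega(\rho'+s).$$
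By (A3), $e_\omega(v_\omega-s)\le\kappa s$. The first assertion follows.

For an input law $\mu$ with output law $\mu p$, the information equals
$$\int\mathrm{KL}\big(p(\cdot|x)\|p(\cdot|0)\big)\,d\mu(x)-\mathrm{KL}\big(\mu p\,\|\,p(\cdot|0)\big).$$
The integrand is at most $\kappa x^2$. Its value at $x'$ is $\mathrm{KL}(p(\cdot|x')\|p(\cdot|x))+\int p(y|x')\log[p(y|x)/p(y|0)]$, so it is continuous by (A3) and Pinsker's inequality. Lower semicontinuity of divergence makes the displayed expression upper semicontinuous. Mutual information is also lower semicontinuous in the joint law, which gives continuity. ∎

### II. Continuity of the PARAFAC map

In this part, $L$ is any integer with $R\le L^{d-1}$ and $L\le n$. For $x\in\mathbb R^R$ and an $L\times R$ matrix $A$, define the norms
$$\|x\|_\diamond:=\min_{x=x'+x''}\big(\|x'\|_2+L^{1/(2d)}\|x''\|_{2d}\big),\qquad \nu(A):=L^{-1/2}\max_{\|y\|_2=1}\|A^Ty\|_\diamond .$$

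**Lemma 2.** *a) If $A$ consists of $L$ fixed rows of $U_k$, then $\nu(A)$ has bounded moments of all orders.*

*b) For fixed $A_1,\dots,A_d$ and independent uniform signs $\varepsilon_r$,*
$$\mathbb E\,\big\|[\![A_1\operatorname{diag}(\varepsilon),A_2,\dots,A_d]\!]\big\|\le C\sqrt{L^d/R}\,\prod_k\nu(A_k).$$

*Proof.* a) For a fixed unit vector $y$, the mean of $\|A^Ty\|_\diamond$ is at most $C(LR)^{1/(2d)}\le C\sqrt L$. This variable is a $\kappa$-Lipschitz function of a standard Gaussian vector. Gaussian concentration over a $\frac12$-net of size $5^L$ proves the claim.

b) Fix unit vectors $y_k$, and split each $A_k^Ty_k$ optimally as $x_k'+x_k''$. Expand the entrywise product over $k$. By Hölder's inequality, a term $z$ with $j$ doubly primed factors satisfies
$$\|z\|_s\le L^{d/2-j/(2d)}\prod_k\nu(A_k),\qquad \frac1s=\frac{d-j}2+\frac j{2d}.$$
The $L$th moment norm of $\sum_r\varepsilon_rz_r$ is at most $2L^{(1-1/s)_+}\|z\|_s$. For $s\le1$ this is immediate. For $1<s\le2$, split $z$ at magnitude $L^{-1/s}\|z\|_s$, bound the large part in $\ell_1$, and apply Khintchine's inequality to the rest.

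In each of the cases $j=d$, $j=d-1$ and $j\le d-2$, one has $(1-1/s)_+\le j/(2d)$. Finally, maximizing over a product of $\frac1{2d}$-nets, of total size $e^{CL}$, costs a constant factor in $L$th moment norm. ∎

Call a random tensor of side $L$ *flat* if $\mathbb E\|T\|\le C\sqrt{L^d/R}$. By Lemma 2 and sign symmetry, every block of $X$ of side $L$ is flat. So are its conditional expectations.

Since $\|T\|_F^2\le\|T\|\,\|T\|_*$, flat tensors satisfy
$$L^{-d/2}\,\mathbb E\|T-T'\|_F\le C\Big(\frac{\mathbb E\|T-T'\|_*}{\sqrt{RL^d}}\Big)^{1/2}.\tag{6}$$
For factors whose entries have bounded moments, telescoping over the modes and applying Cauchy–Schwarz gives
$$\frac{\mathbb E\big\|[\![A_1,\dots,A_d]\!]-[\![A_1',\dots,A_d']\!]\big\|_*}{\sqrt{RL^d}}\le C\sum_k\Big(\frac{\mathbb E\|A_k-A_k'\|_F^2}{LR}\Big)^{1/2}.\tag{7}$$
Write $T\approx T'$ if $\mathbb E\|T-T'\|_*=o(\sqrt{RL^d})$. This relation is preserved by conditional expectation.

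### III. Stability of posterior means

In Appendices III and IV, $(t,h)$ is regular, $\mathcal D=\mathcal D(t,h)$, $q=q(t,h)$ and $\bar U=\mathbb E[U|\mathcal D]$. The list of sampled locations is denoted by $\Omega$.

**Lemma 3.** *Let $H\le\sqrt\tau\,nR$.*

*a) If $I(U;V|\mathcal D)\le H$, then $\mathbb E\|\mathbb E[U|\mathcal D,V]-\bar U\|_F^2=o(nR)$.*

*b) Let $V$ be discrete with entropy at most $H$. There is a copy $(U',\mathcal D')$ of $(U,\mathcal D)$ that has the same locations and is independent of $V$ given $\Omega$. With $\bar U'=\mathbb E[U'|\mathcal D']$, it satisfies*
$$\mathbb E\|U-U'\|_F^2\le CH,\qquad\mathbb E\|\bar U-\bar U'\|_F^2=o(nR).$$

*c) Let $A$ be $\bar U_k$ or $U_k-\bar U_k$. Let $\beta\in\mathbb R^R$ be any random vector whose entries have bounded fourth moments. Then*
$$\frac1n\sum_i\mathbb E\Big|\frac1R\sum_r\beta_r\big(A(i,r)^2-\mathbb EA(i,1)^2\big)\Big|=o(1).$$

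*Proof of a).* Let $Z^+$ be fresh side observations of strength $\delta$. Write $\operatorname{mmse}(U|\cdot)$ for the sum over all entries. By (F1) and the chain rule,
$$\tfrac\delta2\operatorname{mmse}(U|\mathcal D,V)\ge I(U;Z^+|\mathcal D,V)\ge I(U;Z^+|\mathcal D)-H\ge\tfrac\delta2\operatorname{mmse}(U|\mathcal D,Z^+)-H .$$
By (2), the quantity in a) is at most $\sqrt\delta\,nR+2H/\delta=o(nR)$.

*Proof of b).* All couplings are made conditionally on $\Omega$, using fresh randomness.

*Step 1: the copy.* Let $\zeta_k$ be the Gaussian vector that generates $U_k$. For $k=1,\dots,d$ in turn, apply (F2) conditionally on $(V,\zeta'_{<k},\zeta_{>k})$. This couples $\zeta_k$ to a standard Gaussian $\zeta_k'$ that is independent of those variables.

By induction, each hybrid $(\zeta'_{\le k},\zeta_{>k})$ is standard Gaussian and independent of $\Omega$. Therefore
$$\mathbb E\|\zeta_k-\zeta_k'\|^2\le2I(\zeta_k;V|\zeta'_{<k},\zeta_{>k},\Omega)\le2H .$$
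Couple the side noise $W$ to $W'$ in the same way, given $(V,\zeta,\zeta')$. This defines $U'$, $X'$ and $Z'$, with $\mathbb E\|U-U'\|_F^2+\mathbb E\|Z-Z'\|_F^2\le CH$.

Given all these variables, the law of the outputs has expected divergence at most $H$ from $\prod_ap(\cdot|X_{\omega_a})$. Apply (F3), followed by a maximal coupling in each coordinate. This yields outputs $Y'\sim\prod_ap(\cdot|X'_{\omega_a})$. The number $N$ of indices with $Y_a\ne Y_a'$ satisfies
$$\mathbb EN\le\sqrt{tH}+C\,\mathbb E\sum_a|X_{\omega_a}-X'_{\omega_a}|.$$

To bound the sum, replace one factor at a time. The change at $\omega$ is $\langle U_k-U_k',\Theta_\omega\rangle$, where $\Theta_\omega$ depends only on $\omega$ and the other factors of the hybrid. Also $\mathbb E\|\Theta_\omega\|_F^2\le C$. Those factors are independent of $\Omega$, so symmetrization and contraction give
$$\mathbb E\sup_{\|\Delta\|_F\le1}\Big|\sum_a|\langle\Delta,\Theta_{\omega_a}\rangle|-t\sum_\omega w_\omega|\langle\Delta,\Theta_\omega\rangle|\Big|^2\le Ct .$$
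Consecutive hybrid tensors are flat with $L=n$. By (6), (7) and (A2), the $w$-average of their absolute difference has mean at most $C\tau^{1/8}$. It follows that $\mathbb EN\le C\tau^{1/8}nR$.

*Step 2: the posteriors have small divergence.* Let $\mu$ and $\mu'$ be the posterior laws given $\mathcal D$ and $\mathcal D'$. Put $\Gamma:=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)$. By Bayes' rule,
$$\Gamma=\langle Z-Z',\bar U-\bar U'\rangle+\sum_{a:\,Y_a\ne Y_a'}\int\log\frac{p(Y_a|[\![u]\!]_{\omega_a})}{p(Y_a'|[\![u]\!]_{\omega_a})}\,d(\mu-\mu')(u).$$
Terms that do not depend on $u$ integrate to zero. Hence (A3) and Cauchy–Schwarz give
$$\mathbb E\Gamma\le C\sqrt{nRH}+C\sqrt{t\,\mathbb EN}\le C\tau^{1/16}nR .$$

*Step 3: the posterior means are close.* Use an independent Brownian bridge to degrade $Z$ to observations $Z^-$ of strength $h-\delta$. Let $\bar U^-$ be the posterior mean given the degraded data. The matrix $Z-Z^--\delta U$ has i.i.d. $\mathcal N(0,\delta)$ entries and is independent of those data.

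Set
$$\Xi(u):=\frac{\langle\bar U^-,\,Z-Z^--\delta u\rangle}{\sqrt\delta\,\|\bar U^-\|_F},$$
with $\Xi=0$ if $\bar U^-=0$. Then $\mathbb E\int e^{\Xi^2/4}d\mu\le\sqrt2$. The entropy inequality $\int f\,d\mu'\le\mathrm{KL}(\mu'\|\mu)+\log\int e^fd\mu$ gives $\mathbb E\int\Xi^2d\mu'\le4\mathbb E\Gamma+2$. Consequently,
$$\mathbb E|\langle\bar U^-,\bar U-\bar U'\rangle|=\mathbb E\,\frac{\|\bar U^-\|_F}{\sqrt\delta}\Big|\int\Xi\,d(\mu'-\mu)\Big|\le C\sqrt{\frac{nR(\mathbb E\Gamma+1)}\delta}=o(nR).$$
By (2), $\mathbb E\|\bar U-\bar U^-\|_F^2=o(nR)$. Since $\bar U$ and $\bar U'$ have the same law,
$$\mathbb E\|\bar U-\bar U'\|_F^2=2\,\mathbb E\langle\bar U,\bar U-\bar U'\rangle=o(nR).$$

*Proof of c).* Put $q^\Omega_{k,i}:=\mathbb E[\bar U_k(i,1)^2|\Omega]$. The first task is to show that
$$\mathbb E\|q^\Omega-q\|_1=o(n).\tag{8}$$
For a set $\mathcal A$ of sites, let $\Psi_{\mathcal A}(\Omega)$ be the information added by side observations of strength $\delta$ on $\mathcal A$, with the locations held fixed. One sample carries information at most $C$, so changing one location changes $\Psi_{\mathcal A}$ by at most $C$. Bounded differences and a union bound over the $2^{dn}$ sets give
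$$\mathbb E\max_{\mathcal A}|\Psi_{\mathcal A}-\mathbb E\Psi_{\mathcal A}|\le Cn\sqrt R .$$
By (F1),
$$\Psi_{\mathcal A}\le\frac{\delta R}2\sum_{\mathcal A}(v-q^\Omega),\qquad \mathbb E\Psi_{\mathcal A}\ge\frac{\delta R}2\sum_{\mathcal A}\big(v-q(t,h+\delta)\big).$$
Thus $\mathbb E\|(q^\Omega-q(t,h+\delta))_+\|_1\le Cn/(\delta\sqrt R)=o(n)$. Together with (2) and $\mathbb Eq^\Omega=q$, this proves (8).

Now let $\varsigma_i$ be the sign of the $i$th inner sum in c). Apply b) to $V=(\tilde\beta,\varsigma)$, whose entropy is $O(n+R\log(1/\delta))$. Write each absolute value using $\varsigma_i$. Replacing $\beta$ by $\tilde\beta$ and $A$ by its copy $A'$ costs $o(1)$, by Hölder's inequality. Given $(V,\Omega)$, the mean of $A'(i,r)^2$ is $q^\Omega_{k,i}$ or $v_{k,i}-q^\Omega_{k,i}$. The claim now follows from (8). ∎

### IV. Proof of Proposition 1

Choose independent uniform subsets $S_k\subset[n]$ of size $\lceil\tau^kn\rceil\ge L$. Choose $J_k\subset S_k$ uniformly of size $L$, and then $\omega$ uniformly in $J_1\times\dots\times J_d$. The index $\omega$ is then uniform on $[n]^d$. All tensors below are restricted to the block $J_1\times\dots\times J_d$.

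Let $\mathcal F_k$ be generated by $\mathcal D$, these random choices, and the rows $S_l$ of $\tilde U_l$ for $l\le k$. The revealed values have entropy $O(\tau nR\log(1/\delta))$, so Lemma 3a) applies to them. The tensors $M_k:=\mathbb E[X|\mathcal F_k]$ and $\xi_k:=M_k-M_{k-1}$ are flat.

*Step 1: product form.* For $0\le k\le d$,
$$M_k\approx[\![\tilde U_1,\dots,\tilde U_k,\bar U_{k+1},\dots,\bar U_d]\!].\tag{9}$$
For $k=d$ this follows from (7), which also gives $M_d\approx X$.

To pass from $k$ to $k-1$, condition (9) on $\mathcal F_{k-1}$. Only the $k$th factor changes, and it becomes $\mathbb E[U_k|\mathcal F_{k-1}]$ up to $\delta$ per entry. This matrix does not depend on $J_k$. Lemma 3a) and (7) therefore allow it to be replaced by $\bar U_k$.

*Step 2: random signs.* Fix $k\ge1$. Let $U^\circ$ be a conditionally independent copy of $U$ given $\mathcal F_{k-1}$, and let $\xi_k^\circ$ be the corresponding copy of $\xi_k$. Put $D:=U_k-\bar U_k$ and $D^\circ:=U_k^\circ-\bar U_k$.

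Let $V$ be the rounding of $(D,D^\circ,\bar U_k)$ on the rows $S_k$. Its entropy is $O(|S_k|R\log(1/\delta))$. Let $\hat D$ and $\hat D^\circ$ be the conditional means of $D$ and $D^\circ$ given $(V,S_1,\dots,S_k)$. On $S_k$ they are within $\delta$ of $D$ and $D^\circ$. By convexity, they inherit the bounds of Lemma 2a).

Apply Lemma 3b) to $V$, conditionally on $S_1,\dots,S_k$. The copy is close to the original on the block, for two reasons.

- For $l<k$, the total error $\mathbb E\|U_l-U_l'\|_F^2$ is $o(|S_l|R)$, and $J_l$ is uniform in $S_l$.
- For $l>k$, the error $\mathbb E\|\bar U_l-\bar U_l'\|_F^2$ is $o(nR)$, and $J_l$ is independent of the coupling.

By (7) and (9),
$$\xi_k\approx[\![U'_{<k},\hat D,\bar U'_{>k}]\!],\qquad \xi_k^\circ\approx[\![U'_{<k},\hat D^\circ,\bar U'_{>k}]\!].\tag{10}$$

In the copy, multiply column $r$ of mode $k$ and of one other mode by a sign $\varepsilon_r$, and do the same to their side observations. This leaves $X'$ unchanged. It preserves the law of the copy given $V$, $\Omega$ and all the random choices, and the posterior means change by the same signs.

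The matrices $\hat D$ and $\hat D^\circ$ stay fixed under this operation. The two right-hand sides of (10) therefore keep their joint law when the $r$th term of each is multiplied by an independent uniform sign $\varepsilon_r$. By Lemma 2 they are flat. By (6), the two sides of each relation in (10) then differ at $\omega$ by $o(1)$ in mean.

Thus $(\xi_k(\omega),\xi_k^\circ(\omega))$ is, up to $o(1)$, distributed as
$$R^{-1/2}\sum_r\varepsilon_r\,\vartheta_r\,\big(\hat D(i_k,r),\ \hat D^\circ(i_k,r)\big),\qquad \vartheta_r:=\prod_{l<k}U_l'(i_l,r)\prod_{l>k}\bar U_l'(i_l,r).\tag{11}$$
The summands have bounded fourth moments. Lyapunov's central limit theorem therefore applies to the signs, conditionally on everything else.

*Step 3: the covariance.* The conditional covariance of (11) has entries $R^{-1}\sum_r\vartheta_r^2x_ry_r$, where $x$ and $y$ are rows $i_k$ of $\hat D$ or $\hat D^\circ$. The modes can be removed from this average in turn, each with an error $o(1)$ in mean.

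For $l>k$, replace $\bar U_l'$ by $\bar U_l$. Lemma 3c) then replaces $\bar U_l(i_l,r)^2$ by $q_{l,i_l}$, since $i_l$ is uniform and independent of all the matrices and the other indices.

For the modes $l<k$, the columns of $U'$ are i.i.d. and independent of $V$ and the random choices. The law of large numbers replaces their contribution by $\prod_{l<k}v_{l,i_l}$.

In mode $k$, Lemma 3c) gives $R^{-1}\sum_rD(i_k,r)^2=v_{k,i_k}-q_{k,i_k}+o(1)$. The same holds for $D^\circ$, which has the same law. For the cross term, let $\varsigma_i$ be the sign of $\sum_rD(i,r)D^\circ(i,r)$. Then
$$\mathbb E\sum_i\Big|\sum_rD(i,r)D^\circ(i,r)\Big|=\mathbb E\sum_{i,r}\varsigma_iD^\circ(i,r)\,\mathbb E\big[D(i,r)\,\big|\,\mathcal F_{k-1},U^\circ,\varsigma\big]=o(nR).$$
The last step uses Lemma 3a). Indeed, $U^\circ$ adds no information about $U$ to $\mathcal F_{k-1}$, and $\varsigma$ adds at most $n$.

The covariance is therefore $c_kI_2+o(1)$, where
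$$c_k:=(v_{k,i_k}-q_{k,i_k})\prod_{l<k}v_{l,i_l}\prod_{l>k}q_{l,i_l},\qquad \sum_kc_k=v_\omega-q_\omega .$$

*Step 4: conclusion.* Fix $\theta\in\mathbb R$ and put $\chi_k:=e^{-\theta^2c_k/2}$. By conditional independence and Steps 2 and 3,
$$\mathbb E\big|\mathbb E[e^{\mathrm i\theta\xi_k(\omega)}|\mathcal F_{k-1}]-\chi_k\big|^2=\mathbb E\big[(e^{\mathrm i\theta\xi_k(\omega)}-\chi_k)(e^{-\mathrm i\theta\xi^\circ_k(\omega)}-\chi_k)\big]\to0 .$$
By (6), $X_\omega-M_d(\omega)\to0$ in mean. Conditioning successively on $\mathcal F_{d-1},\dots,\mathcal F_0$ now gives, in mean,
$$\mathbb E\big[e^{\mathrm i\theta(X_\omega-M_0(\omega))}\,\big|\,\mathcal F_0\big]-e^{-\theta^2(v_\omega-q_\omega)/2}\to0 .$$

Finally, repeat Steps 2 and 3 for $M_0$, taking $k=1$ and using $\bar U_1$ in place of $D$. This shows that the law of $M_0(\omega)$ given $\omega$ approaches $\mathcal N(0,q_\omega)$, on average over $\omega$. Fact (F5) turns both limits into Wasserstein estimates. An optimal coupling of $M_0(\omega)$ with $b_\omega\sim\mathcal N(0,q_\omega)$ completes the proof. ∎

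### V. Proof of Theorem 1

A more general identity will be proved. Uniformly in $a\in[0,1]^{dn}$,
$$\mathcal I(m,a)=R\inf_{h\ge0}\Big\{G(h)+\tfrac12a\cdot\big(v-q(h)\big)\Big\}+o(nR).\tag{12}$$
The theorem is the case $a=0$.

*Secant slopes.* Let $\ell_\omega(\rho,\rho')$ be minus the slope of the chord of $e_\omega$ between $\rho$ and $\rho'$. When $\rho=\rho'>0$, use minus the left derivative, and set $\ell_\omega(0,0)=0$. By Lemma 1, $\ell_\omega$ takes values in $[0,\kappa]$ and is nondecreasing in both arguments.

For $0\le q,q^0\le v$, define
$$\gamma_{k,i}(q,q^0):=2\sum_{\omega:\,i_k=i}w_\omega\,\ell_\omega(q_\omega,q^0_\omega)\prod_{l<k}q_{l,i_l}\prod_{l>k}q^0_{l,i_l}.$$
Then $0\le\gamma\le C/n$, and $\gamma$ is nondecreasing in $(q,q^0)$. Telescoping $q_\omega-q^0_\omega$ over the modes gives
$$\mathcal E(q)+\tfrac12\gamma\cdot q=\mathcal E(q^0)+\tfrac12\gamma\cdot q^0 .\tag{13}$$

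*The path.* Let $q^0(s)$ be any nondecreasing function of $s\in[0,1]$ with values in the box $[0,v]$. For $t=m,\dots,1$, define
$$h^m:=a+s,\qquad h^{t-1}:=h^t+R^{-1}\gamma\big(q(t-1,h^t),\,q^0(s)\big).$$
All the $h^t$ are bounded by a constant. By induction, $h^t$ is nondecreasing in $q^0$, and $h^t(s)-s$ is nondecreasing in $s$.

The function $Q_t(s):=n^{-1}\|q(t-1,h^t(s))\|_1$ is therefore bounded and nondecreasing. The norm in (2), evaluated at $(t-1,h^t(s))$, is at most $n[Q_t(s+\delta)-Q_t(s-\delta)]$. Draw $s$ uniformly from $[\delta,\delta^{1/4}]$. By Markov's inequality, this pair is regular except with probability $O(\delta^{1/4})$.

*The identity.* At a regular step, write $q=q(t-1,h^t)$. Since $h^{t-1}-h^t\le C/(nR)\le\delta$, relations (2), (3) and (F1) give
$$\mathcal I(t,h^t)-\mathcal I(t-1,h^{t-1})=\mathcal E(q)-\tfrac12\gamma\cdot(v-q)+o(1).$$
By (13), the right side equals $\mathcal E(q^0)-\frac12\gamma\cdot(v-q^0)+o(1)$. At an irregular step, the error is at most $C$. Also $|\mathcal I(m,a+s)-\mathcal I(m,a)|\le CsnR$.

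Summing over $t$ and averaging over $s$ yields
$$\frac{\mathcal I(m,a)}R=\mathbb E_s\Big[\psi(h^0)-\tfrac12h^0\cdot(v-q^0)+\frac mR\,\mathcal E(q^0)+\tfrac12a\cdot(v-q^0)\Big]+o(n).\tag{14}$$
The error is uniform in the choice of $q^0(\cdot)$.

*Upper bound.* Take the constant function $q^0=q(h)$, for any $h\ge0$. By (F1), the concave function $h'\mapsto\psi(h')-\frac12h'\cdot(v-q(h))$ is maximized at $h'=h$. Hence the bracket in (14) is at most $G(h)+\frac12a\cdot(v-q(h))$.

*Lower bound.* For fixed $s$, the map $q^0\mapsto q(h^0)$ is an order-preserving map of $[0,v]$ to itself. It is also nondecreasing in $s$. By (F4), its least fixed point $q^0(s)$ is nondecreasing, and so is admissible in (14). With this choice, the bracket equals $G(h^0)+\frac12a\cdot(v-q(h^0))$. This is at least the infimum in (12). ∎

### VI. Proofs of (5) and Theorem 2

*Proof of (5).* The minimum of (4) exists because $\phi(x)\to\infty$ as $x\to1$. Define $h$ by (5) at a minimizer. Twice the gradient in $P_k$ is
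$$N_k=P_k(I-P_k)^{-1}-K_k^{1/2}\operatorname{diag}(h_k)K_k^{1/2}.$$
Optimality gives $N_k\succeq0$ and $N_kP_k=0$. Thus $N_k$ is supported on $\ker P_k$, where its quadratic form is nonpositive. Hence $N_k=0$, which means $P_k=P_k(h)$. ∎

*Proof of Theorem 2a).* Write $\mathcal D_s$ and $q^s$ for $\mathcal D(m,s)$ and $q(m,s)$, with the scalar strength $s$ at every site. Apply (12) with $a$ equal to $s$ on a set $\mathcal A$ of sites and zero elsewhere. By (F1),
$$\frac{sR}2\sum_{\mathcal A}(v-q^s)\le\mathcal I(m,a)-\mathcal I(m,0)\le\frac{sR}2\sum_{\mathcal A}(v-q^*)+o(nR).$$
Taking $\mathcal A=\{q^*>q^s\}$ gives
$$\|(q^*-q^s)_+\|_1=o(n)\tag{15}$$
whenever $s\to0$ slowly enough. By monotonicity, $s$ can be increased by at most $\delta^{1/4}$ so that $(m,s)$ is regular. Fix such a sequence $s$.

Both $\mathcal I(t,0)$ and $\mathcal I(t,s)$ are concave in $t$, and after rescaling by $nR$ both converge to $g$. Their increments at $t=m$ therefore tend to $g'(\alpha)$. By (3), so does $\mathcal E(q^s)$.

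The quantity $G(h^*)/n$ is affine in $m/(nR)$, with slope $\mathcal E(q^*)$. It lies above $n^{-1}\inf G$ and touches it asymptotically at $\alpha$. Hence $\mathcal E(q^*)\to g'(\alpha)$ as well. Combining these limits with (15) gives
$$\sum_\omega w_\omega\big|e_\omega(q^s_\omega)-e_\omega(q^*_\omega)\big|\to0,\qquad \sum_\omega w_\omega\,I(Y_\omega;\mathcal D_s|\mathcal D)\to0,\tag{16}$$
where $Y_\omega$ is a fresh output at $\omega$.

For $\sigma$-fields $\mathcal G\subset\mathcal G'$ and $\mathbb EY^4\le C$, the inequalities of Hölder and Pinsker give
$$\mathbb E\big(\mathbb E[Y|\mathcal G']-\mathbb E[Y|\mathcal G]\big)^2\le C\,I(Y;\mathcal G'|\mathcal G)^{1/2}.\tag{17}$$
By (A3), $\eta$ is continuous and grows at most linearly. Proposition 1 therefore proves a) with $(\mathcal D_s,q^s)$ in place of $(\mathcal D,q^*)$. The second limit in (16) and inequality (17) replace $\mathcal D_s$ by $\mathcal D$. The first limit, with (17) applied to the Brownian filtration, replaces $q^s$ by $q^*$. ∎

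*Proof of Theorem 2b).* There are three steps.

*Step 1: near-minimizers agree.* Let $h^*$ and $h'$ both minimize $G$ to within $o(n)$, and choose a sequence $s$ as above that serves both. For Gaussian noise, $|e_\omega'|$ is bounded below. By (16), the three products $q^*_\omega$, $q_\omega(h')$ and $q^s_\omega$ therefore agree on average over $\prod_kO_k$. Pass to a subsequence along which their common average converges.

If the limit is zero, comparison with $h=0$ gives $\sum_k\operatorname{Tr}\phi(P_k)=o(n)$ for both near-minimizers. Since $\phi(x)\ge x^2/4$, both satisfy $\|P_k\|_F^2=o(n)$.

If the limit is positive, note that each average is the product of the averages over the sets $O_k$. Then (15) forces $q^*$ and $q(h')$ to agree with $q^s$ on every $O_k$, up to $o(n)$ in $\ell_1$. The midpoint of $P(h^*)$ and $P(h')$ thus has the same value of $\mathcal E$, up to $o(1)$. Convexity of $\phi(x)-x^2/4$ and near-minimality in (4) give $\|P_k(h^*)-P_k(h')\|_F^2=o(n)$.

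In both cases, $\|q^*-q(h')\|_1=o(n)$.

*Step 2: $q^s$ agrees with $q^*$ over all sites.* Return to the sequence $s$ of part a). Choose $s'\to0$ so slowly that $s=o(s')$ and the error in (12) is $o(s'nR)$. Let $h'$ attain the infimum in (12) for $a=s'$, to within $o(s'n)$. Then $h'$ minimizes $G$ to within $o(n)$. By (12) and (F1),
$$\frac{s'R}2\|v-q(h')\|_1-o(s'nR)\le\mathcal I(m,s')-\mathcal I(m,0)\le CsnR+\frac{s'R}2\|v-q^s\|_1 .$$
By Step 1, $\|q^s\|_1\le\|q^*\|_1+o(n)$. With (15), this gives $\|q^s-q^*\|_1=o(n)$. Proposition 1 now proves b) with $\mathcal D_s$ in place of $\mathcal D$.

*Step 3: removing the side observations.* Let $U_O$ collect the rows $O_k$ of the factors, and put $X^\parallel:=\mathbb E[X|U_O]$. Then $\mathbb E[X|\mathcal D]=\mathbb E[X^\parallel|\mathcal D]$.

The tensor $X^\parallel$ is obtained from the restriction of $X$ to $\prod_kO_k$ by applying $K_k(:,O_k)K_k(O_k,O_k)^{-1}$ in each mode. These matrices have bounded norm. By (16) and (17), $\mathbb E[X^\parallel|\mathcal D]$ and $\mathbb E[X^\parallel|\mathcal D_s]$ differ by $o(1)$ in mean square per entry.

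Given $U_O$, the samples carry no further information and the columns remain independent. The side observations then raise each site's explained variance by $O(s)$. Hence $\mathbb E[X-X^\parallel|\mathcal D_s,U_O]$ has mean square $O(s)$ per entry, and so does $\mathbb E[X-X^\parallel|\mathcal D_s]$. The posterior means of $X$ given $\mathcal D$ and given $\mathcal D_s$ therefore agree asymptotically. ∎

### VII. Proofs of the corollaries

*Corollary 1.* The admissible covariances have a spectral-norm $\sqrt{n/R}$-net of log-cardinality $O(n^2\log(R/n))$. Passing to a nearest point of the net changes the law of $U$ by a divergence $O(n^2)$. Let $Q$ be the uniform mixture of the data laws over the net. The divergence from the true data law to $Q$ is at most $\Delta=Cn^2\log(R/n)=o(m)$.

Choose integers $m'$ and levels $M\to\infty$ with $M^2\Delta\ll m'\ll m$. Draw $t$ uniformly from $\{m-m',\dots,m-1\}$. Predict with the $Q$-conditional mean, given the first $t$ samples, of a new output clipped to $[-M,M]$.

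By the chain rule, the true predictive law and that of $Q$ have expected divergence at most $\Delta/m'$. Pinsker's inequality and the fourth-moment bound show that the prediction is within $o(1)$, in mean square, of the true posterior mean given $t$ samples. The information increments at $t$ and at $m$ both tend to $g'(\alpha)$. By (17), that posterior mean is within $o(1)$ of the one given all $m$ samples. ∎

*Corollary 2.* The model is invariant under a cyclic shift of any one mode. With $a=0$, the least fixed point in Appendix V is therefore invariant, and so is $h^0$. The lower bound thus holds with the infimum restricted to vectors that are constant on each mode. The displayed formulas follow by diagonalizing $K_k$. ∎

*Corollary 3.* The columns of $K_k^{1/2}$ are unit vectors. Jensen's inequality therefore gives
$$\sum_i\phi(q_{k,i})\le\operatorname{Tr}\big(K_k\phi(P_k)\big)\le\lambda\operatorname{Tr}\phi(P_k).$$
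Apply the arithmetic–geometric mean inequality to each term of the series $\phi(x)=\sum_{j\ge2}x^j/(2j)$. This gives $\sum_k\phi(q_{k,i_k})\ge d\,\phi(q_\omega^{1/d})$. Consequently,
$$\frac Gn\ge\min_{0\le x<1}F(x),\qquad F(x):=\frac d\lambda\phi(x)+\frac\alpha2\log\Big(1+\frac{1-x^d}{\sigma^2}\Big).\tag{18}$$

a) On $[0,1]$ one has $e^x\le1+x+x^2$. For $d\ge3$ it follows that
$$2\phi(x)\ge-\log(1-x^d)\ge-(1+\sigma^2)\log\Big(1-\frac{x^d}{1+\sigma^2}\Big).$$
Hence $F(x)\ge F(0)$ throughout the stated range of $\alpha$, and $h=0$ minimizes $G$. The function $g$ is linear on that range, so Theorem 2a) applies with $q^*=0$.

b) Equality in (18) is attained at $P_k=xK_k/\lambda$, where $x$ minimizes $F$. Thus $g=\min F$. For $\sigma<1$,
$$F(1-\sigma^2)\le\frac d{2\lambda}\log\frac1{\sigma^2}+C,\qquad F(x)\ge\frac d{2\lambda}\log\frac1{\sigma^2}+\frac12\Big(\alpha-\frac d\lambda\Big)\log\Big(1+\frac{1-x}{\sigma^2}\Big)-C,$$
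with $C$ independent of $\sigma$. Every minimizer therefore has $1-x=O(\sigma^2)$, uniformly for sampling ratios between $(\alpha+d/\lambda)/2$ and $\alpha$. Apply Theorem 2a) at a noncritical ratio in this interval. The risk at $\alpha$ is no larger. ∎
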